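# Maximal Correlation and Hypercontractivity: Nelson's Inequality for Bernstein Recurrences

Claude

*Autonomous unpublished manuscript*

## I. Introduction

One sharp inequality recurs in several parts of mathematics. Expand a function in orthogonal polynomials, and multiply its term of degree $n$ by $\rho^n$. For the Gaussian law and $1<p<\tilde p<\infty$, this operation is a contraction from $\mathcal L^p$ to $\mathcal L^{\tilde p}$ exactly when $\rho^2\le (p-1)/(\tilde p-1)$ [Nelson, 1973]. The same threshold appears for a fair coin [Bonami, 1970], the circle [Weissler, 1980], spheres [Beckner, 1992], and the $q$-Gaussian laws [Biane, 1997]. Each proof uses special structure of its example. The question for general orthogonal polynomials goes back to [Janson, 1983].

This question has a statistical meaning. The report [Makur] asks which joint distributions have orthonormal polynomials as their maximal correlation functions. In its Hermite case, the conditional expectation operator is the operation above, and $\rho$ is the maximal correlation. Nelson's threshold is the best that a maximal correlation of $\rho$ permits, and general joint distributions fall short of it [Ahlswede and Gács, 1976], [Anantharam et al., 2013].

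We prove that the threshold is attained throughout an infinite dimensional class. It suffices that the monic orthogonal polynomials satisfy
$$\pi_{n+1}=x\pi_n-\omega_n\pi_{n-1},$$
where the increments $\omega_{n+1}-\omega_n$, with $\omega_0=0$, are the moments of a probability measure on $[0,1]$. For every such law, we obtain hypercontractivity, reverse hypercontractivity, the logarithmic Sobolev inequality, and the strong data processing inequality, all with the sharp Gaussian constants. To our knowledge, earlier results covering all exponents concern only explicit families with finitely many parameters.

We also prove a version that makes no mention of recurrences. Consider a positively quadrant dependent pair whose marginals have exponential moments and are unbounded in both directions. If its maximal correlation functions are polynomials and its singular values are $\rho^n$, then it satisfies all four sharp inequalities.

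Sections II and III introduce the objects involved. Section IV derives the inequalities from a pointwise contraction estimate, which is proved in Section V. Section VI gives the version without recurrences.

## II. Maximal Correlation and Hypercontractivity

For real random variables $X$ and $Y$, let $C=\mathbb E[\,\cdot\,|Y]:\mathcal L^2(\mathbb P_X)\to\mathcal L^2(\mathbb P_Y)$. The *maximal correlation* $\rho_{\max}(X;Y)$ is the norm of $C$ on functions of mean zero. When $C$ is compact, its non-constant singular vectors are called *maximal correlation functions* [Makur].

For a positive random variable $W$ and $p\neq0$, put $\|W\|_p=\mathbb E[W^p]^{1/p}$. The forward and reverse hypercontractive inequalities are:
$$\mathbb E[f(X)g(Y)]\le\|f(X)\|_p\,\|g(Y)\|_r\qquad(p,r>1),\tag{1}$$
$$\mathbb E[f(X)g(Y)]\ge\|f(X)\|_p\,\|g(Y)\|_r\qquad(p,r<1,\ pr\neq0).\tag{2}$$
We require them for all positive Borel functions $f,g$ with bounded logarithms. By truncation and duality, (1) is equivalent to $\|Cf\|_{r/(r-1)}\le\|f\|_p$ on all of $\mathcal L^p(\mathbb P_X)$.

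Taking $f=e^{\epsilon u}$ and $g=e^{\epsilon v}$ with $u,v$ bounded, and expanding to second order in $\epsilon$, shows that either inequality forces the classical condition:
$$(p-1)(r-1)\ge\rho_{\max}(X;Y)^2.\tag{3}$$

**Definition 1** (Gaussian Ribbon)**.** A pair with $0<\rho_{\max}(X;Y)<1$ has the *Gaussian ribbon* if (1) and (2) hold for all exponents in their respective ranges that satisfy (3).

Jointly Gaussian pairs have this property by [Nelson, 1973] and [Borell, 1982].

We will use two standard facts about moments (see [Schmüdgen, 2017]).

1) A linear functional that is non-negative on all polynomials non-negative on $\mathbb R$ (respectively, on $[0,\infty)$) is represented by a measure on that set.
2) Suppose a finite measure integrates $e^{\delta|x|}$ for some $\delta>0$. Then it is determined by its moments, polynomials are dense in its $\mathcal L^2$ space, and convergence of moments to its moments implies weak convergence.

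## III. Bernstein Recurrences and Mehler Pairs

**Definition 2** (Bernstein Recurrence)**.** Given a probability measure $\nu$ on $[0,1]$, let $\omega_0=0$ and:
$$\forall n\ge1,\quad\omega_n=\int(1+q+\dots+q^{n-1})\,d\nu(q).$$
The associated *Bernstein recurrence* is $\pi_{-1}=0$, $\pi_0=1$, and:
$$\pi_{n+1}(x)=x\pi_n(x)-\omega_n\pi_{n-1}(x).\tag{4}$$

We have $1\le\omega_n\le n$ for $n\ge1$. By Favard's theorem, the $\pi_n$ are orthogonal with respect to a symmetric probability measure $\mu$ of unit variance. Lemma 1 below shows that $\mu$ has all exponential moments, so it is unique.

The name reflects the fact that every non-zero Bernstein function $\phi$ gives an example, with $\omega_n=\phi(n)/\phi(1)$ for $n\ge1$. In particular, the class contains the following (see [Ismail, 2005] for the named families):

1) The Hermite and $q$-Hermite polynomials, for $\nu=\delta_q$ with $0\le q\le1$.
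2) The associated Hermite polynomials of [Askey and Wimp, 1984], for $\nu=(\delta_1+c\delta_0)/(1+c)$ with $c\ge0$. Here $\mu$ is a limiting eigenvalue law of Gaussian $\beta$-ensembles at high temperature [Allez et al., 2012].
3) The symmetric Pollaczek polynomials with $0\le a\le\lambda$ and $c=\lambda+a>1$, since:
$$\omega_n\propto\frac{n(n+2\lambda-1)}{(n+c)(n+c-1)}=\int_0^1(1-q^n)\,q^{c-2}\big[(c-1)(\lambda-a)(1-q)+2aq\big]\,dq.$$
The case $a=0$ gives the ultraspherical polynomials with $\lambda>1$.
4) The continuous $q$-ultraspherical polynomials with $0\le\beta<q<1$. To see this, expand the fraction below in powers of $q^n$:
$$\omega_n\propto1-\frac{(1-\beta)(q-\beta)q^{n-1}}{(1-\beta q^n)(1-\beta q^{n-1})}.$$
5) The recurrences with $\omega_n=n^\gamma$ for $0<\gamma<1$, and with $\omega_n=\log_2(1+n)$.

**Definition 3** (Mehler Pair)**.** For $0<\rho<1$, a *Mehler pair* with parameters $(\nu,\rho)$ is a pair $(X,Y)$ with both marginals equal to $\mu$ such that $\mathbb E[\pi_n(Y)|X]=\rho^n\pi_n(X)$ for every $n\ge0$.

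For a Mehler pair, $C$ is self-adjoint on $\mathcal L^2(\mu)$, the maximal correlation functions are the normalized $\pi_n$, and $\rho_{\max}(X;Y)=\rho$. The existence of such a pair amounts to positivity of a Poisson kernel,[1] a question discussed in [Bożejko et al., 1997] and [Letac, 2008]. The positivity that we need will be obtained along the way.

[1] The term "Poisson semigroup" is also used for the square root subordination of a diffusion, as in [Hormozi and Zhu, 2026]. That is a different operator.

### A. The Generator

Let $\mathcal P$ denote the real polynomials, $\mathcal P_d$ those of degree at most $d$, and $\partial$ differentiation. For $t\in[0,1]$, with $0^0=1$, define linear maps on $\mathcal P$ by:
$$N\pi_n=n\pi_n,\qquad P_t\pi_n=t^n\pi_n,\qquad G_\nu=\int P_q\,d\nu(q).$$
Thus $G_\nu\pi_n=(\omega_{n+1}-\omega_n)\pi_n$.

Square brackets will denote divided differences, so that $f[x,y]=(f(y)-f(x))/(y-x)$ and:
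$$f(y)=f(x)+f'(x)(y-x)+(y-x)^2f[x,x,y].\tag{5}$$
For any linear map $G$ on $\mathcal P$ that does not raise degrees, define:
$$S_Gf(x)=\big(G\,f[x,x,\cdot\,]\big)(x),\qquad L_Gf=-xf'+2S_Gf.\tag{6}$$
Explicitly:
$$S_Gx^n=\sum_{j=0}^{n-2}(n-1-j)\,x^{n-2-j}\,Gx^j.\tag{7}$$
So $S_G$ lowers degrees by at least two, and $L_G$ on $\mathcal P_{d+2}$ depends only on $G$ on $\mathcal P_d$.

Finally, write $T\preceq\bar T$ if, in the monomial basis, the absolute value of each entry of $T$ is at most the corresponding entry of $\bar T$. This relation respects products.

**Lemma 1** (Growth and Generator)**.** *The even moments of $\mu$ are at most those of $\mathcal N(0,1)$, and $P_t\preceq e^{\partial^2}$ for $t\in[0,1]$. Moreover:*
$$-N=L_{G_\nu}.\tag{8}$$

*Proof.* Let $Ux^n=\pi_n$ and $D_tf(x)=f(tx)$, so that $P_t=UD_tU^{-1}$. If $x^n=\sum_kc_{n,k}\pi_k$, then $c_{n+1,k}=c_{n,k-1}+\omega_{k+1}c_{n,k+1}$. Compare this recurrence and (4) with the Hermite case, where $\omega_n=n$ and $U=e^{-\partial^2/2}$. Since $0\le\omega_n\le n$, induction gives $U\preceq e^{\partial^2/2}$ and $U^{-1}\preceq e^{\partial^2/2}$. Both bounds follow, because $D_t\preceq I$ and the $n$th moment of $\mu$ is $c_{n,0}$.

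Next, let $a^+\pi_n=\pi_{n+1}$ and $a^-\pi_n=\omega_n\pi_{n-1}$. Multiplication by $x$ is $a^++a^-$, so we have the commutators:
$$[N,x]=a^+-a^-,\qquad[[N,x],x]=-2[a^-,a^+]=-2G_\nu.$$
Applying the second identity to $h\in\mathcal P$ and evaluating at $x_0$ gives $N\big((\cdot-x_0)^2h\big)(x_0)=-2G_\nu h(x_0)$. Now apply $N$ to (5) in the variable $y$, and use $N1=0$ and $Ny=y$. ■

Generators of the form (6) are known for $q$-Gaussian and related processes [Anshelevich, 2013], [Bryc and Wesołowski, 2014]. We will use (8) as a fixed point equation: it expresses the generator through an average of its own semigroup.

## IV. The Sharp Inequalities

The following is our main result.

**Theorem 1** (Gaussian Ribbon)**.** *For every probability measure $\nu$ on $[0,1]$ and every $\rho\in(0,1)$, a Mehler pair with parameters $(\nu,\rho)$ exists, is unique in law, and has the Gaussian ribbon. In particular, for $1<p<\tilde p<\infty$:*
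$$\|P_\rho\|_{\mathcal L^p(\mu)\to\mathcal L^{\tilde p}(\mu)}=1\quad\text{if and only if}\quad\rho^2\le\frac{p-1}{\tilde p-1}.\tag{9}$$

Theorem 1 contains the inequalities of Nelson and Borell, the one-variable case of Biane's inequality for $q\ge0$, and the zonal case of Beckner's inequality on spheres of dimension at least three.

For a positive function $f$ on $\mathbb R$, let $\ell(f)$ be the Lipschitz constant of $\log f$. The proof of Theorem 1 rests on the next result, which is proved in Section V.

**Theorem 2** (Logarithmic Contraction)**.** *For every probability measure $\nu$ on $[0,1]$ and every $t\in[0,1]$, the map $P_t$ is given by a unique Markov kernel on $\mathbb R$, and each $P_t(x,\cdot)$ has all exponential moments. Furthermore, whenever $\ell(f)<\infty$:*
$$\ell(P_tf)\le t\,\ell(f).\tag{10}$$

We combine (10) with the nonlinear power method of [Boyd, 1974], which is an $\mathcal L^p$ analog of the alternating conditional expectations algorithm of [Breiman and Friedman, 1985]. The idea of proving a functional inequality by contracting the Lipschitz constant of the logarithm of an optimizer appears, for finite Markov chains, in [Münch, 2023] and [Caputo et al., 2024].

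*Proof of Theorem 1.* Let $(X,Y)$ have law $\mu(dx)P_\rho(x,dy)$. Then $\mathbb E[\pi_n(Y)]=0$ for $n\ge1$, so $Y$ has the moments of $\mu$ and hence the law $\mu$. This is a Mehler pair. It is unique because Definition 3 prescribes all conditional moments of $Y$. By self-adjointness, for $f,g\in\mathcal L^2(\mu)$:
$$\mathbb E[f(X)g(Y)]=\int f\,P_\rho g\,d\mu=\int g\,P_\rho f\,d\mu.$$

Suppose first that $(p-1)(r-1)>\rho^2$ and that $\ell(f),\ell(g)<\infty$. Every real power of such functions is $\mu$-integrable. Define:
$$R(f,g)=\frac{\mathbb E[f(X)g(Y)]}{\|f\|_p\|g\|_r}.$$
Starting from $f_0=f$, let:
$$g_k=(P_\rho f_k)^{1/(r-1)},\qquad f_{k+1}=(P_\rho g_k)^{1/(p-1)}.$$
If $p,r>1$, Hölder's inequality and its equality case show that $g_k$ maximizes $R(f_k,\cdot)$ and that $f_{k+1}$ maximizes $R(\cdot,g_k)$. Hence:
$$R(f,g)\le R(f_0,g_0)\le R(f_1,g_0)\le R(f_1,g_1)\le\cdots.\tag{11}$$
If $p,r<1$, the reverse Hölder inequality gives (11) with every inequality reversed.

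By Theorem 2:
$$\ell(g_k)\le\frac{\rho}{|r-1|}\,\ell(f_k),\qquad\ell(f_{k+1})\le\frac{\rho^2}{(p-1)(r-1)}\,\ell(f_k).$$
So both sequences tend to zero. The ratio $R$ is unchanged if we rescale to $f_k(0)=g_k(0)=1$, and then $|\log f_k(x)|\le\ell(f_k)|x|$ and $|\log g_k(x)|\le\ell(g_k)|x|$. Dominated convergence gives $R(f_k,g_k)\to1$. Together with (11), this proves (1) and (2) for such $f$ and $g$.

Every bounded Borel function is a $\mu$-almost everywhere limit of uniformly bounded Lipschitz functions. This extends (1) and (2) to all $f,g$ with bounded logarithms. The case of equality in (3) follows by continuity in $p$. Finally, (9) follows from duality and the necessity of (3). ■

For $f\ge0$, write $\operatorname{Ent}(f)=\int f\log f\,d\mu-\int f\,d\mu\,\log\int f\,d\mu$. Differentiating (9) as in [Gross, 1975] yields two entropy inequalities.

**Corollary 1** (Entropy Inequalities)**.** *In the setting of Theorem 1, let $\hat f_n$ denote the coefficients of $f\in\mathcal L^2(\mu)$ in the orthonormal polynomials. Then:*
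$$\operatorname{Ent}(f^2)\le2\sum_{n\ge1}n\hat f_n^2.\tag{12}$$
*Moreover, for every non-negative $f\in\mathcal L^1(\mu)$:*
$$\operatorname{Ent}(P_\rho f)\le\rho^2\operatorname{Ent}(f).\tag{13}$$
*Both constants are optimal.*

*Proof.* For $f\in\mathcal P$, differentiate $\|P_{e^{-s}}f\|_{1+e^{2s}}\le\|f\|_2$ at $s=0$ to obtain (12). Partial sums and Fatou's lemma extend it to $\mathcal L^2(\mu)$. For $f$ with bounded logarithm, differentiate $\|P_\rho f\|_{1+\epsilon}\le\|f\|_{1+\rho^2\epsilon}$ at $\epsilon=0$ to obtain (13). Truncation and Fatou's lemma give the general case. Optimality follows by letting $\epsilon\to0$ with $f=1+\epsilon x$ in (12) and $f=e^{\epsilon x}$ in (13). ■

Inequality (13) says that the channel from $X$ to $Y$ contracts relative entropy with respect to $\mu$ by exactly the squared maximal correlation.

## V. The Contraction Estimate

For the Gaussian kernel, (10) is immediate, because the laws $P_t(x,\cdot)$ are translates of one another. In general we have no formula for the kernel. We therefore identify properties that pass from $G$ to the semigroup generated by $L_G$, and then iterate (8).

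**Definition 4** (Admissible Map)**.** For $t\in[0,1]$, a linear map $T$ on $\mathcal P$ is *$t$-admissible* if:

1) $T1=1$, $T$ does not raise degrees, $T$ commutes with the reflection $x\mapsto-x$, and $f\ge0$ implies $Tf\ge0$.
2) For every $A>0$, $f'\le Af$ implies $(Tf)'\le tA\,Tf$.
3) $T\preceq m(\partial)$ for some entire function $m$ with non-negative Taylor coefficients.

Here and below, inequalities between polynomials hold on all of $\mathbb R$. For $A>0$, the map $A-\partial$ is a degree preserving bijection of $\mathcal P$, and:
$$u=Af-f'\quad\Longleftrightarrow\quad f(y)=\int_y^\infty e^{A(y-z)}u(z)\,dz.\tag{14}$$
In particular, $f'\le Af$ implies $f\ge0$. So every $t$-admissible map is $1$-admissible.

We first transfer condition 2 from polynomials to the truncated exponentials:
$$E_{B,z}(y)=e^{B(y-z)}\,\mathbf 1\{B(y-z)<0\},\qquad B\neq0,\ z\in\mathbb R.$$

**Lemma 2** (Kernel Form)**.** *A $t$-admissible map $T$ is given by a unique Markov kernel, and each $T(x,\cdot)$ has all exponential moments. For all $B\ne0$ and $z\in\mathbb R$:*
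$$x\mapsto\operatorname{sgn}(B)\,e^{-tBx}\,TE_{B,z}(x)\quad\text{is non-increasing.}\tag{15}$$

*Proof.* By condition 1, the functional $f\mapsto Tf(x)$ is represented by a probability measure $T(x,\cdot)$. Condition 3 gives $\int\cosh(Ay)\,T(x,dy)\le m(A)e^{A|x|}$ for every $A>0$. Thus $T(x,\cdot)$ is unique and weakly continuous in $x$, and the kernel commutes with reflection.

By reflection, it suffices to treat $B>0$. Fix $x<x'$, and put:
$$\sigma(z)=e^{-tBx}\,TE_{B,z}(x)-e^{-tBx'}\,TE_{B,z}(x').$$
Then $\int|\sigma(z)|e^{\delta|z|}dz<\infty$ for $0<\delta<B$. For a polynomial $u\ge0$, let $f=(B-\partial)^{-1}u$. By (14) and condition 2:
$$\int u(z)\sigma(z)\,dz=e^{-tBx}\,Tf(x)-e^{-tBx'}\,Tf(x')\ge0.$$
Take $u=h_k^2$, where the polynomials $h_k$ converge to $\mathbf 1\{\sigma<0\}$ in $\mathcal L^2(|\sigma|dz)$. This gives $\sigma\ge0$ almost everywhere, and hence everywhere by left continuity. ■

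The next lemma is the central step. It writes a divided difference as a superposition of truncated exponentials of all rates, each with the sign that (15) requires.

**Lemma 3** (Contact Inequality)**.** *Let $G$ be $1$-admissible, $A>0$, and $f\in\mathcal P$. If $u=Af-f'$ is non-negative and vanishes at $x_0$, then:*
$$(S_Gf)'(x_0)\le A\,S_Gf(x_0).$$

*Proof.* We will only use that the kernel $G$ maps polynomials to polynomials and satisfies (15) with $t=1$. These properties survive a translation of coordinates, so we may take $x_0=0$.

Since $u(0)=u'(0)=0$, we have $f'(0)=Af(0)$ and $f''(0)=A^2f(0)$. Define the polynomials $\varphi(y)=f[0,0,y]$ and $\chi(y)=A\varphi(y)-2f[0,0,0,y]$. For $y\ne0$:
$$\varphi(y)=\frac{f(y)-(1+Ay)f(0)}{y^2},\qquad\chi(y)=\frac{(Ay-2)f(y)+(2+Ay)f(0)}{y^3}.\tag{16}$$
Because $\partial_xf[x,x,y]=2f[x,x,x,y]$, the claim is equivalent to:
$$(G\varphi)'(0)\le G\chi(0).\tag{17}$$

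Introduce the non-negative measure:
$$d\Lambda(B,z)=u(z)\,|A-B|\,e^{-(A-B)z}\,\mathbf 1\{(A-B)z>0\}\,dB\,dz.$$
We claim that for every $y\in\mathbb R$:
$$\int\operatorname{sgn}(B)\,E_{B,z}(y)\,d\Lambda=\varphi(y),\qquad\int|B|\,E_{B,z}(y)\,d\Lambda\le\chi(y).\tag{18}$$

Indeed, $E_{B,z}(y)\,d\Lambda$ has density $u(z)e^{-Az}|A-B|e^{By}$ on the three regions in the table, and vanishes elsewhere.

| Position of $z$ | Range of $B$ | $\int\operatorname{sgn}(B)\lvert A-B\rvert e^{By}\,dB$ for $y\neq0$ |
|---|---|---|
| $y<z<0$ | $(A,\infty)$ | $e^{Ay}/y^2$ |
| $z>\max(y,0)$ | $(0,A)$ | $(e^{Ay}-1-Ay)/y^2$ |
| $0<z<y$ | $(-\infty,0)$ | $-(1+Ay)/y^2$ |

Replacing $\operatorname{sgn}(B)$ by $|B|$ differentiates each entry of the last column in $y$. So for $y\neq0$ and almost every $z$, the two integrals over $B$ are:
$$\frac{e^{Ay}\mathbf 1\{z>y\}-(1+Ay)\mathbf 1\{z>0\}}{y^2}\quad\text{and}\quad\frac{(Ay-2)e^{Ay}\mathbf 1\{z>y\}+(2+Ay)\mathbf 1\{z>0\}}{y^3}.$$
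Integrating against $u(z)e^{-Az}dz$ and using (14) gives the two expressions in (16).

For $y=0$, only the middle region occurs, and the two integrals in (18) equal $A^2f(0)/2$ and $A^3f(0)/6$. On the other hand, $\varphi(0)=A^2f(0)/2$ and $\chi(0)=A^3f(0)/6+u''(0)/3$, where $u''(0)\ge0$.

It remains to justify the order of integration. For the second integral in (18), Tonelli's theorem applies. For the first, splitting at $|B|=A/2$ and using $E_{B,z}\le1$ gives:
$$\int E_{B,z}(y)\,d\Lambda\le\frac2A\,\chi(y)+\frac{3A^2}2\int_0^\infty u(z)e^{-Az/2}\,dz.$$
This proves (18). Since the bound is a polynomial in $y$, Fubini's theorem also applies when we integrate against $G(x,dy)$.

Now fix $\epsilon>0$ and abbreviate $E=E_{B,z}$. By (15):
$$GE(0)\ge e^{-B\epsilon}\,GE(\epsilon)\quad(B>0),\qquad GE(\epsilon)\ge e^{-|B|\epsilon}\,GE(0)\quad(B<0).\tag{19}$$
Using $1-e^{-w}\le w$, we obtain:
$$\operatorname{sgn}(B)\,\frac{GE(\epsilon)-GE(0)}{\epsilon}\le\begin{cases}|B|\,GE(\epsilon),&B>0,\\ |B|\,GE(0),&B<0.\end{cases}$$
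Let $\chi_+$ and $\chi_-$ be the contributions of $B>0$ and $B<0$ to the second integral in (18). They are non-negative, and $\chi_++\chi_-\le\chi$. Integrating against $\Lambda$ gives:
$$\frac{G\varphi(\epsilon)-G\varphi(0)}{\epsilon}\le G\chi_+(\epsilon)+G\chi_-(0)\le G\chi(\epsilon)+G\chi_-(0)-G\chi_-(\epsilon).$$
The second inequality in (19) and monotone convergence show that $\liminf_{\epsilon\downarrow0}G\chi_-(\epsilon)\ge G\chi_-(0)$. Since $G\varphi$ and $G\chi$ are polynomials, letting $\epsilon\downarrow0$ proves (17). ■

To integrate Lemma 3 in time, we use a standard maximum principle.

**Lemma 4** (Maximum Principle)**.** *Let $d\ge1$, and let $\{M_s:s\ge0\}$ be a continuous family of linear maps on $\mathcal P_{2d}$ that do not raise degrees. Suppose $M_su(x_0)\ge0$ whenever $u\ge0$ and $u(x_0)=0$. Then every solution of $\dot u_s=M_su_s$ with $u_0\ge0$ remains non-negative.*

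*Proof.* Work on a compact time interval. Let $w=1+x^{2d}$, and choose $K>0$ such that $M_sw<Kw$ throughout. The coefficient of $x^{2d}$ in $u_s$ solves a scalar linear equation, so it stays non-negative. Hence, for $\epsilon>0$, the polynomial $v_s=u_s+\epsilon e^{Ks}w$ is positive outside a compact set that does not depend on $s$. Also, $v_0>0$.

Suppose $v_s$ first vanishes at time $s$ and point $x_0$. Then $\dot v_s(x_0)\le0$, whereas:
$$\dot v_s(x_0)=M_sv_s(x_0)+\epsilon e^{Ks}(Kw-M_sw)(x_0)>0.$$
So $v_s>0$ throughout, and we let $\epsilon\downarrow0$. ■

By (7), $L_G$ is triangular with distinct eigenvalues $0,-1,-2,\dots$. Therefore the entries of $e^{sL_G}$ are polynomials in $t=e^{-s}$. We denote this map by $T_t^G$, and define it at $t=0$ by continuity.

**Lemma 5** (Propagation)**.** *If $G$ is $1$-admissible, then $T_t^G$ is $t$-admissible for every $t\in[0,1]$, and one function $m$ serves in condition 3 for all $t$.*

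*Proof.* By continuity, we may assume that $t=e^{-s}>0$. Write $L=L_G$.

For condition 1, only positivity needs proof. If $f\ge0$ and $f(x_0)=0$, then $f'(x_0)=0$ and $f[x_0,x_0,\cdot\,]\ge0$. So $Lf(x_0)\ge0$, and Lemma 4 applies.

For condition 2, let $f'\le Af$, and put $f_s=e^{sL}f$, $A_s=Ae^{-s}$, and $u_s=(A_s-\partial)f_s$. Then $\dot u_s=M_su_s$, where:
$$M_s=\big[(A_s-\partial)L-A_s\big](A_s-\partial)^{-1}.$$
For any $h\in\mathcal P$ and $u=(A_s-\partial)h$, equation (6) gives:
$$M_su=-xu'-u+2(A_s-\partial)S_Gh.$$
If $u\ge0$ and $u(x_0)=0$, the first two terms vanish at $x_0$, and the last is non-negative there by Lemma 3. Lemma 4 now gives $u_s\ge0$, which is condition 2.

For condition 3, suppose $G\preceq m(\partial)$ with $m(A)=\sum_km_kA^k$. Taylor's formula gives $L_{m(\partial)}=-x\partial+\Psi(\partial)$, where we define:
$$\Psi(A)=\sum_{k\ge0}\frac{2m_kA^{k+2}}{(k+1)(k+2)},\qquad\Theta(A)=\int_0^A\frac{\Psi(B)}B\,dB.$$
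Both functions are entire with non-negative coefficients. By (7), $L$ and $L_{m(\partial)}$ have the same diagonal, and the off-diagonal entries of the latter dominate those of $L$ in absolute value. The product formula for matrix exponentials then gives:
$$e^{sL}\preceq e^{sL_{m(\partial)}}=D_t\,e^{\Theta(\partial)-\Theta(t\partial)}\preceq e^{\Theta(\partial)}.$$
The middle identity is verified by applying both sides to the formal series $e^{Ax}$ and differentiating in $s$. ■

*Proof of Theorem 2.* Let $G_0=I$, which is $1$-admissible, and define:
$$G_{k+1}=\int T_q^{G_k}\,d\nu(q).$$
By Lemma 5, every $G_k$ is $1$-admissible.

We claim that $G_k=G_\nu$ on $\mathcal P_{2k}$. This is clear for $k=0$. If it holds for $k$, then (7) and (8) give $L_{G_k}=-N$ on $\mathcal P_{2k+2}$. So $T_t^{G_k}=P_t$ on that space, and the claim follows for $k+1$.

Thus $P_t$ agrees with a $t$-admissible map on each $\mathcal P_d$, and it inherits conditions 1 and 2. Lemma 1 supplies condition 3. Lemma 2 then provides the kernel and (15).

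Finally, let $f$ be any positive function with $\ell(f)<B<\infty$. It is locally Lipschitz, $u=Bf-f'$ is non-negative almost everywhere, and $e^{-Bz}f(z)\to0$ as $z\to\infty$. Hence $f=\int E_{B,z}\,u(z)\,dz$. By (15) and Tonelli's theorem, $e^{-tBx}P_tf(x)$ is non-increasing. By reflection, $e^{tBx}P_tf(x)$ is non-decreasing. So $\ell(P_tf)\le tB$, and we let $B\downarrow\ell(f)$. ■

## VI. The Unbounded Case

We now show that, for marginals unbounded in both directions, the Bernstein condition follows from properties of the joint distribution. Recall from [Lehmann, 1966] that $(X,Y)$ is *positively quadrant dependent* if:
$$\forall x,y\in\mathbb R,\quad\mathbb P(X>x,Y>y)\ge\mathbb P(X>x)\,\mathbb P(Y>y).$$

**Theorem 3** (Polynomial SVD and the Gaussian Ribbon)**.** *Suppose that:*

1) *$X$ and $Y$ are each unbounded above and below, and $\mathbb E[e^{\delta|X|}+e^{\delta|Y|}]<\infty$ for some $\delta>0$.*
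2) *For some $\rho\in(0,1)$, $C(p_n)=\rho^nq_n$ for all $n\ge0$, where $p_n$ and $q_n$ are orthonormal polynomials of degree $n$ for $\mathbb P_X$ and $\mathbb P_Y$.*
3) *$(X,Y)$ is positively quadrant dependent.*

*Then the standardized pair is a Mehler pair, and so $(X,Y)$ has the Gaussian ribbon. Conversely, every Mehler pair with $\sup_n\omega_n=\infty$ satisfies these hypotheses.*

The proof reads off moments from the conditional law at infinity. This device is due to [Sarmanov and Bratoeva, 1967] and [Tyan and Thomas, 1975].

*Proof.* Standardize $X$ and $Y$. Since $C^*(q_n)=\rho^np_n$, the conditional moments $\mathbb E[Y^n|X=x]$ and $\mathbb E[X^n|Y=y]$ are polynomials of degree $n$. Limits in $x$ or $y$ below are taken within a set of full measure on which these identities hold for all $n$.

Let $\alpha_n$ and $\beta_n$ be the respective leading coefficients, so that $\alpha_n\beta_n=\rho^{2n}$. Hypothesis 3 gives $\mathbb E[XY]\ge0$, and hence $\alpha_1=\beta_1=\rho$. Since $\alpha_n=\lim_{x\to\infty}\mathbb E[(Y/x)^n|X=x]$, the sequence $(\alpha_n)$ is the moment sequence of a probability measure, and so is $(\beta_n)$. In particular $\alpha_2,\beta_2\ge\rho^2$, and their product forces equality. Both measures therefore have zero variance, and $\alpha_n=\beta_n=\rho^n$.

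It follows that $p_n$ and $q_n$ have the same leading coefficient. So the monic orthogonal polynomials $\pi_n^X$ and $\pi_n^Y$ have the same norm, and:
$$\mathbb E[\pi_n^Y(Y)|X]=\rho^n\pi_n^X(X),\qquad\mathbb E[\pi_n^X(X)|Y]=\rho^n\pi_n^Y(Y).\tag{20}$$

Write $\mathbb E[Y^n|X=x]=\rho^n(x^n+c_nx^{n-1}+d_nx^{n-2}+\cdots)$, where $c_0=c_1=d_0=d_1=0$. With $\Delta$ denoting the forward difference in $n$, as $|x|\to\infty$:
$$\mathbb E[(Y-\rho x)^2Y^n|X=x]=\rho^{n+2}\big(\Delta^2c_n\,x^{n+1}+\Delta^2d_n\,x^n\big)+O(|x|^{n-1}).\tag{21}$$
For even $n$, the left side is non-negative for large $x$ of both signs, so $\Delta^2c_n=0$. For odd $n$, the Cauchy-Schwarz inequality and the cases $n\pm1$ bound it by $O(|x|^n)$, so again $\Delta^2c_n=0$. Hence every $c_n$ vanishes.

Let $s_n^X$ and $s_n^Y$ be the coefficients of degree $n-1$ in $\pi_n^X$ and $\pi_n^Y$. The first identity in (20) now gives $s_n^Y=\rho s_n^X$. By symmetry $s_n^X=\rho s_n^Y$, so both vanish. The two three-term recurrences therefore have no diagonal terms. Since the norms agree, both have the form (4) with the same positive coefficients $\omega_n$, where $\omega_1=1$. We set $\omega_0=0$.

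The coefficient of degree $n-2$ in $\pi_n$ is $-\sum_{k<n}\omega_k$. So (20) gives $d_n=(\rho^{-2}-1)\sum_{k<n}\omega_k$. For a polynomial $h(q)=\sum_{j\le k}h_jq^j$, define $W=(Y-\rho X)^2\,h(Y/(\rho X))$ on $\{X>0\}$. Then (21) yields:
$$\lim_{x\to\infty}\mathbb E[W\,|\,X>x]=(1-\rho^2)\sum_{j\le k}h_j(\omega_{j+1}-\omega_j).\tag{22}$$

Suppose $h>0$ on $[0,\infty)$, and choose $\eta>0$ such that $h\ge0$ on $[-\eta,\infty)$. Let $Y^-=\max(-Y,0)$. On $\{X>x\}$ with $x\ge1$, we can have $W<0$ only if $Y^->\eta\rho X$. Consequently, on this event:
$$W\ge-\frac Kx\,(Y^-)^{k+3}$$
for a constant $K$ that does not depend on $x$. Hypothesis 3 gives $\mathbb E[(Y^-)^{k+3}|X>x]\le\mathbb E[(Y^-)^{k+3}]$. So the limit in (22) is non-negative. Adding a small constant extends this conclusion to every $h\ge0$ on $[0,\infty)$.

Therefore $\omega_{n+1}-\omega_n=\int q^n\,d\nu(q)$ for a probability measure $\nu$ on $[0,\infty)$. If $\nu([Q,\infty))=c>0$ for some $Q>1$, then:
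$$\mathbb E[X^{2n}]\ge\mathbb E[\pi_n(X)^2]=\omega_1\cdots\omega_n\ge c^nQ^{n(n-1)/2},$$
which contradicts the exponential moment. So $\nu$ is supported on $[0,1]$, and (20) shows that $(X,Y)$ is a Mehler pair. Theorem 1 gives the Gaussian ribbon.

Conversely, a Mehler pair satisfies hypothesis 2 and has exponential moments. If $\omega_n$ is unbounded, then so is the support of the symmetric law $\mu$. Letting $B\downarrow0$ in (15) shows that $P_\rho(x,(-\infty,z))$ is non-increasing in $x$, which implies hypothesis 3. ■

Unboundedness in both directions cannot be dropped. In the Laguerre case of [Makur], $X$ is gamma with rate $\beta$ and $Y$ is Poisson with mean $X$. This pair satisfies all the other hypotheses, with $\rho^2=1/(1+\beta)$. For $z$ slightly below $\sqrt{1+\beta}$, the variable $z^Y$ is square integrable. However, $\mathbb E[z^Y|X]=e^{(z-1)X}$ does not belong to $\mathcal L^{2+\beta}$, as the Gaussian ribbon would require.

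## VII. Conclusion

We showed that, for every Bernstein recurrence, the operator $\pi_n\mapsto\rho^n\pi_n$ contracts the Lipschitz constant of the logarithm by the factor $\rho$. A nonlinear power iteration then gave forward and reverse hypercontractivity in the whole range that maximal correlation permits, along with the two sharp entropy inequalities. For positively quadrant dependent pairs whose marginals have exponential moments and are unbounded in both directions, polynomial maximal correlation functions with geometric singular values were enough to force these conclusions.

Our argument needs $\nu$ to be a positive measure on $[0,1]$. It therefore does not recover the known cases of the fair coin, the circle, the two dimensional sphere, or the $q$-Gaussian laws with $q<0$. We do not know whether the Gaussian ribbon in Theorem 3 persists without positive quadrant dependence.
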